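# The limits of polynomial-time lower bounds for robust lot-sizing with setups

Claude

*Autonomous unpublished manuscript*

**Abstract** Nace, Poss and Santos bound the cost of multi-stage robust lot-sizing from below by dropping non-anticipativity. Their bound is a linear program when setups are adjustable, and a stronger but NP-hard problem when they are not. For non-negative demands in a polytope, we show that in several settings no polynomial-time bound has a better worst-case ratio than the linear program, unless P = NP. The first is the approximation of their NP-hard bound, for one item and arbitrary costs, where the optimal ratio lies between 55/29 > 1.896 and 2. The others concern the multi-stage problem itself on make-to-order instances (prohibitive storage, non-speculative costs, free last setup). With one item and adjustable setups, the optimal ratio lies between √2 and 3/2. With arbitrarily many items sharing the setups, it is exactly 3/2 for adjustable setups and exactly 2 for non-adjustable ones.

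**Keywords** robust lot-sizing · perfect information · hardness of approximation · integrality gap

## 1 Introduction

A production planner must usually commit to setups before all demands are known. In the multi-stage robust model, the demands range over a polytope, decisions may depend on the past only, and the worst-case cost is minimized. Such problems are mostly solved by heuristics, whose quality can be certified only by lower bounds.

Several lower bounds are available, including dual affine decision rules (Kuhn et al, 2011), Lagrangian dual decision rules (Daryalal et al, 2023) and wait-and-see bounds (Maggioni et al, 2016). Nace et al (2017) study the last of these for lot-sizing, under the name of perfect information. They relax the problem $\mathcal P$ with adjustable setups to a problem $\mathcal{PI}$, which they solve by linear programming. They relax the problem $\mathcal P_1$ with non-adjustable setups to a problem $\mathcal{PI}_1$. The latter is polynomial for budgeted uncertainty with a diagonal deviation matrix, and NP-hard in general. Their reduction is from the partition problem and does not exclude an approximation scheme.

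Complexity results also exist for static lot-sizing with uncertain cumulative demands (Guillaume et al, 2020), and for two-stage and multi-stage combinatorial problems (Goerigk et al, 2019; Grüne et al, 2026). We know of none that limits the ratio achievable for $\mathcal P$, $\mathcal P_1$ or $\mathcal{PI}_1$.

We prove that, in each row of Table 1, the worst-case ratio of $\mathcal{PI}$ is the best that any polynomial-time bound can have, unless P = NP. For $\mathcal{PI}_1$, we also compute a setup plan that attains this ratio. Its hardness already holds for the one-sided budgeted polytope with a triangular deviation matrix. In addition, the single-item problem $\mathcal P_1$ is NP-hard to approximate within any factor below 55/29.

| Instances | Problem | Optimal ratio |
|---|---|---|
| one item, arbitrary costs | $\mathcal{PI}_1$ | between $55/29$ and $2$ |
| one item, make-to-order | $\mathcal P$ | between $\sqrt2$ and $3/2$ |
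| any number of items, make-to-order | $\mathcal P$ | $3/2$ |
| any number of items, make-to-order | $\mathcal P_1$ | $2$ |

Table 1: Optimal ratios of polynomial-time bounds, all attained by $\mathcal{PI}$.

Our reduction turns any instance with a gap into a hardness result with the same factor. Raghavendra (2008) and Kumar et al (2011) obtain statements of this type for constraint satisfaction by reductions from Unique Games, and Bansal and Khot (2010) use structured hypergraphs in a related way for scheduling. We start from a theorem of Guruswami and Lee (2018). A hidden coloring lets a deterministic planner imitate a randomized one, whereas without large independent sets the demands in different parts of the horizon are unconstrained by each other.

Section 2 defines the problems. Section 3 proves that the ratio of $\mathcal{PI}$ is optimal, and Section 4 evaluates it. Section 5 lists what remains open, and the Appendix derives an integrality lemma from known results.

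## 2 Problem description

### 2.1 Deterministic model

Let $H=\{1,\dots,n\}$ be the horizon. Period $i$ has setup cost $g_i$ and unit production cost $c_i$. Storing or backlogging one unit between $i$ and $i+1$ costs $h_i$ or $p_i$, respectively. All costs are non-negative rationals. Serving one unit of the demand of period $j$ from period $i$ thus costs
$$w_{ij}=c_i+\sum_{l=i}^{j-1}h_l+\sum_{l=j}^{i-1}p_l .$$
A *plan* is a non-empty set $Y\subseteq H$ of setup periods. Write $g(Y)=\sum_{i\in Y}g_i$ and $\omega_j(Y)=\min_{i\in Y}w_{ij}$. There are no capacities, so the least cost of meeting a demand $d\ge0$ with plan $Y$ is
$$C(Y,d)=g(Y)+d\cdot\omega(Y).$$

### 2.2 Robust model

The demand is $d(\xi)=\bar d+\hat D\xi$, where $\xi$ ranges over a rational polytope $\Xi$ given by inequalities and $\hat D$ is lower triangular. The component $\xi_i$ is revealed at the start of period $i$. We assume that $\mathcal D=\{d(\xi):\xi\in\Xi\}$ consists of non-negative vectors and differs from $\{0\}$.

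In $\mathcal P$, the setup and the quantities of period $i$ are functions of $\xi_1,\dots,\xi_i$. The initial stock and the final backlog are zero, and the worst-case cost is minimized. In $\mathcal P_1$, the setups must moreover be independent of $\xi$. Letting the adjustable decisions depend on all of $\xi$ gives (Nace et al, 2017, Sections 4.2 and 4.3)
$$opt(\mathcal{PI})=\max_{d\in\mathcal D}\min_Y C(Y,d),\qquad opt(\mathcal{PI}_1)=\min_Y\max_{d\in\mathcal D}C(Y,d).$$
The value $opt(\mathcal{PI})$ is a lower bound for the other three problems. It is computable in polynomial time by their Theorem 4.

### 2.3 Make-to-order instances

We call an instance *make-to-order* if
$$g_n=0,\qquad c_i\le c_{i+1}+p_i\quad\text{and}\quad h_i\ge w_{n1}\quad\text{for all } i<n .$$
We may then assume that every plan contains $n$. The cost $w_{ij}$ is non-decreasing in $i\ge j$, and storage never helps. Hence each demand is best served by the first setup at or after its period.

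Clearing the backlog at every setup requires no knowledge of the future. On these instances, therefore,
$$opt(\mathcal P_1)=opt(\mathcal{PI}_1),\qquad opt(\mathcal P)=\inf_{Y(\cdot)}\ \sup_{\xi\in\Xi}C(Y(\xi),d(\xi)).\tag{1}$$
The infimum is over *policies*, which are maps $Y(\cdot)$ such that the event $i\in Y(\xi)$ depends only on $\xi_1,\dots,\xi_i$.

For make-to-order instances we also allow several items that share the setups. Each item has its own costs $c,h,p$ satisfying the above conditions. The index $j$ then ranges over pairs (item, period), and $\xi_i$ may be a vector. Formula (1) is unchanged. The deterministic problem is still a shortest path problem with arc lengths affine in $d$, so the dualization of Nace et al (2017) still expresses $opt(\mathcal{PI})$ as a linear program.

## 3 Bounds

A *polynomial bound with ratio $r$* for a problem $X$ on a class $\mathcal C$ of instances is a polynomial-time algorithm that returns a number $\beta$ with $\beta\le opt(X)\le r\beta$. We define
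$$\rho(X,\mathcal C)=\sup\frac{opt(X)}{opt(\mathcal{PI})},$$
where the supremum is over the instances of $\mathcal C$ with $opt(\mathcal{PI})>0$. In the cases of Table 1, Section 4 shows that $opt(X)\le2\,opt(\mathcal{PI})$ on every instance. Thus $\mathcal{PI}$ is a polynomial bound with ratio $\rho(X,\mathcal C)$.

### 3.1 Mixed plans

A *mixed plan* is a probability distribution over plans. We associate with it
$$G=\mathbb E\,g(Y),\qquad a=\mathbb E\,\omega(Y),\qquad B=\max_{d\in\mathcal D}a\cdot d .$$

**Lemma 1** *The value $opt(\mathcal{PI})$ is the minimum of $G+B$ over mixed plans. The minimum is attained with rational probabilities.*

*Proof* Apply the minimax theorem to the rational matrix game between plans and extreme points of $\mathcal D$. Since $C(Y,d)$ is affine in $d$, mixing extreme points amounts to choosing a point of $\mathcal D$. □

### 3.2 Optimality of the perfect information bound

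A set of vertices of a hypergraph is *independent* if it contains no hyperedge.

**Theorem 1 (Guruswami and Lee, 2018)** *Fix integers $Q,k\ge2$ and $\eta>0$. Given a $Qk$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish between the following cases.*

- *Yes: the vertices can be colored with $k$ colors so that each color appears at least $Q-1$ times in each hyperedge.*
- *No: every independent set has at most $\eta N$ vertices.*

**Theorem 2** *Let $(X,\mathcal C)$ be a row of Table 1. Unless P = NP, there is no polynomial bound for $X$ on $\mathcal C$ with ratio $r<\rho(X,\mathcal C)$.*

*Proof* By (1), it suffices to consider $X=\mathcal{PI}_1$ and $X=\mathcal P$. Fix an instance $I\in\mathcal C$ whose values $A=opt(X)$ and $L=opt(\mathcal{PI})$ satisfy $A>rL>0$. By Lemma 1, some optimal mixed plan is uniform over a list $Y_0,\dots,Y_{k-1}$, with $k\ge2$ and repetitions allowed. Thus
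$$\frac1k\sum_i g(Y_i)=G,\qquad \frac1k\sum_i d\cdot\omega(Y_i)\le B\quad\forall d\in\mathcal D,\qquad G+B=L.\tag{2}$$
Let $m$ be the number of extreme points of $\mathcal D$. Choose a rational $\theta\in(0,1/k]$ with $(1+\theta)^2rL<A$, and set
$$Q=\lceil k/\theta\rceil,\qquad \eta=\theta^2/(2m).$$
Choose also an integer $S\ge\max w_{ij}$ with $S\max_{d\in\mathcal D}\sum_jd_j\ge A$. All these numbers are constants.

*Construction.* Given a hypergraph as in Theorem 1, form $I'$ by concatenating one copy of the horizon of $I$ for each vertex. The holding and backlogging costs between consecutive copies are $S$. For every extreme point $d$ of $\mathcal D$, define the following scenarios, each equal to zero outside the copies mentioned:

- for each hyperedge $e$, the demand $(1+\theta)\frac{N}{Qk}\,d$ in every copy $v\in e$;
- for each vertex $v$, the demand $\theta N d$ in copy $v$.

Denote the scenarios by $d^\sigma$, and let $\mathcal D'$ be the convex hull of the scenarios and $0$.

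To express $\mathcal D'$ in our model, append one period per scenario. These periods have no demand, have $c=g=0$, and are separated from their predecessors by the same costs $S$. Set
$$\Xi'=\Big\{(d',\lambda):\ d'=\sum_\sigma\lambda_\sigma d^\sigma,\ \lambda\ge0,\ \sum_\sigma\lambda_\sigma\le1\Big\},$$
where $\lambda$ is revealed in the appended periods. Within the copies, a policy therefore observes only the demands.

If $I$ is make-to-order, raise all holding costs until $I'$ is make-to-order too. This does not change the cost of plans that contain the last period of each copy. The instance $I'$ belongs to $\mathcal C$ and is built in polynomial time.

*Yes case.* Let $\chi$ be the coloring, with values in $\mathbb Z_k$. For $s\in\mathbb Z_k$, consider the plan that uses $Y_{\chi(v)+s}$ in copy $v$. Its setup cost averages to $NG$ over $s$. Fix an $s$ for which it is at most $NG$.

Each color appears at most $Q+k-1\le(1+\theta)Q$ times in a hyperedge. By (2), serving a hyperedge scenario costs at most
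$$(1+\theta)\frac N{Qk}\cdot(1+\theta)Q\cdot kB=(1+\theta)^2NB .$$
Serving a vertex scenario costs at most $\theta N\cdot kB\le NB$. A fixed plan is also a policy, so the optimal value of $X$ on $I'$ is at most $(1+\theta)^2NL$.

*No case.* We claim that $\mathcal D'$ contains the product $\mathcal D^N$. By convexity, it suffices to consider a vector that assigns an extreme point of $\mathcal D$ to each copy. Call this point the *type* of the copy.

Take a maximal family of disjoint hyperedges, each of which has all its vertices of one type. The uncovered vertices of any type form an independent set, so at most $m\eta N$ vertices are uncovered. For each chosen hyperedge, give weight $Qk/((1+\theta)N)$ to its scenario of the appropriate type. For each uncovered vertex, give weight $1/(\theta N)$ to its scenario of the appropriate type. This combination equals the given vector. Its total weight is at most
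$$\frac1{1+\theta}+\frac{m\eta}\theta=\frac1{1+\theta}+\frac\theta2\le1,$$
which proves the claim.

Serving a copy from outside costs at least $S\ge\max w_{ij}$ per unit. For $X=\mathcal{PI}_1$, fix a plan and choose the worst demand of $\mathcal D$ separately in each copy. A copy with a setup costs at least $A$ by the definition of $A$. A copy without one costs at least $A$ by the choice of $S$.

For $X=\mathcal P$, fix a policy, which we may assume opens the free last period of each copy. Choose the demands one copy after another. Once the earlier demands are fixed, the decisions in the next copy form a policy for $I$. For any $\varepsilon>0$, some demand of $\mathcal D$ makes this copy cost at least $A-\varepsilon$, whatever happens later.

For both problems, the optimal value on $I'$ is thus at least $NA>r(1+\theta)^2NL$. A bound with ratio $r$ would distinguish the two cases. □

Consider now the one-sided budgeted polytope $\Xi_\Gamma^+=\{\xi\in[0,1]^n:\sum_i\xi_i\le\Gamma\}$. The algorithm of Nace et al (2017, Theorem 3) applies to it when $\hat D$ is diagonal and non-negative. Without the diagonal assumption, this polytope is as hard as any other.

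**Corollary 1** *For every fixed rational $\Gamma>0$, Theorem 2 holds for $\mathcal{PI}_1$ even when $\Xi=\Xi_\Gamma^+$ and $\hat D$ is non-negative and lower triangular.*

*Proof* Problem $\mathcal{PI}_1$ depends on the uncertainty only through $\mathcal D'$. Place the extra periods at the start instead, with $\lceil\Gamma\rceil$ of them for each scenario $\sigma$. Let their columns in $\hat D$ be $d^\sigma/\Gamma$, let the other columns vanish, and let $\bar d=0$. The image of $\Xi_\Gamma^+$ is $\mathcal D'$. □

## 4 Evaluating the ratios

### 4.1 Non-adjustable setup

In this subsection there is one item with arbitrary costs, and $\rho_1$ denotes the ratio $\rho(\mathcal{PI}_1,\mathcal C)$ for this class. We need the following form of the integrality of plant location on trees (Kolen, 1983). It is derived in Appendix A.

**Lemma 2** *Let $\psi_1,\dots,\psi_n$ be non-decreasing functions. The linear program*
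$$\min\Big\{\sum_ig_iy_i+\sum_{i,j}\psi_j(w_{ij})v_{ij}:\ \sum_iv_{ij}=1\ \forall j,\quad 0\le v_{ij}\le y_i\ \forall i,j\Big\}\tag{3}$$
*has value $\min_Y\{g(Y)+\sum_j\psi_j(\omega_j(Y))\}$. Given the rational numbers $\psi_j(w_{ij})$, an optimal $Y$ can be found in polynomial time.*

The next algorithm attains $\rho_1$ without knowing its value. It enlarges the demand set until the enumeration of Bertsimas and Sim (2003) applies. The estimate $\rho_1\le2$ is the standard filtering argument of Lin and Vitter (1992).

**Theorem 3** *A plan $Y$ with $\max_{d\in\mathcal D}C(Y,d)\le\rho_1\,opt(\mathcal{PI})$ can be found in polynomial time. Moreover, $\rho_1\le2$.*

*Proof* For $(y,v)$ feasible in (3), put $G=g\cdot y$, $a_j=\sum_iw_{ij}v_{ij}$ and $B=\max_{d\in\mathcal D}a\cdot d$. Minimize $G+B$, which is a linear program once the maximum is dualized. By the minimax theorem and Lemma 2 with $\psi_j(w)=d_jw$, its value is $opt(\mathcal{PI})$.

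Let $u_j=\max_{d\in\mathcal D}d_j$, and let $I^+$ be the instance with demand set
$$\mathcal D^+=\{d:\ 0\le d\le u,\ a\cdot d\le B\}\supseteq\mathcal D .$$
By Lemma 2, $\min_YC(Y,d)\le G+a\cdot d$ for all $d\ge0$. Hence $\mathcal{PI}$ still has value $G+B$ on $I^+$. Linear programming duality gives
$$\max_{d\in\mathcal D^+}C(Y,d)=\min_{t\ge0}\Big\{tB+g(Y)+\sum_ju_j\big(\omega_j(Y)-ta_j\big)^+\Big\}.\tag{4}$$
The minimum is attained at $0$ or at some $w_{ij}/a_j$ with $a_j>0$. So at most $n^2+1$ applications of Lemma 2 solve $\mathcal{PI}_1$ on $I^+$.

By Markov's inequality, $v_{\cdot j}$ puts mass at least $1/2$ on $\{i:w_{ij}\le2a_j\}$. Restrict it to this set, renormalize, and double $y$. For $\psi_j(w)=u_j(w-2a_j)^+$, this is a solution of (3) with value $2G$. Lemma 2 and (4) with $t=2$ show that $\mathcal{PI}_1$ has value at most $2(G+B)$ on $I^+$, and hence on the original instance. This proves $\rho_1\le2$.

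Finally, the optimal plan of $I^+$ costs at most $\rho_1(G+B)$ on $\mathcal D^+$, by the definition of $\rho_1$. It costs no more on $\mathcal D$. □

Filtering covers all sets of fractional mass at least $\alpha$ at setup cost $G/\alpha$. To obtain a gap close to 2, the same setups must make this estimate tight for several values of $\alpha$. With one item, our construction cannot accommodate a window lying strictly inside another. We avoid this by using the lengths $6,8,9,12$, any two of which are divisible by their difference.

**Theorem 4** $\rho_1\ge55/29$.

*Proof* Let $K$ and $M$ be large integers. Take a row of *facilities* $1,\dots,72K$, divided into $K$ segments of length 72. Each facility of segment $k\in\{1,\dots,K\}$ has *mass* $\delta_k/6$, where
$$\delta_k=\frac3{10}+\frac k{10K}.$$
Partition each segment into consecutive *windows* in four ways, with lengths 6, 8, 9 and 12. The partitions have 12, 9, 8 and 6 windows, of masses $\delta_k$, $\frac43\delta_k$, $\frac32\delta_k$ and $2\delta_k$, respectively. Let $\alpha_W\le4/5$ be the mass of window $W$.

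No two windows $[l,u]$ and $[l',u']$ satisfy $l<l'$ and $u'<u$. Indeed, the difference $\Delta$ of their lengths divides both lengths. Then $l'-l$ and $u-u'$ would be positive multiples of $\Delta$ with sum $\Delta$.

*The instance.* Facility $i$ is a period with $c_i=M^i$ and $g_i=2/(9K)$. Window $W=[l,u]$ is a period with $c_W=M^{u+1}$ and $g_W=0$. It is placed just before facility $l$, with ties ordered by increasing $u$. By the previous paragraph, $c_W$ is non-decreasing in time.

The horizon starts with one more period, the *empty window*, which has mass $0$, $c_W=1$ and $g_W=0$. Backlogging is free, and all holding costs are $M^{72K+1}$. A unit of demand in period $W$ therefore costs

- at most $c_W/M$ from a facility in $W$;
- exactly $c_W$ from period $W$;
- at least $c_W$ from any other period.

Facilities have no demand, and $d_W=\xi_W/((1-\alpha_W)c_W)$ with $\xi\in\Xi_1^+$.

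*The value of $\mathcal{PI}$.* Represent the facilities by consecutive real intervals whose lengths are their masses. Open all window periods, and open the facilities whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $[0,1]$. Window $W$ contains an open facility with probability $\alpha_W$. This mixed plan has
$$G=\frac8{3K}\sum_k\delta_k=\frac{14}{15}+\frac2{15K},\qquad B\le1+\frac4M .$$
By Lemma 1, $opt(\mathcal{PI})\le29/15+o(1)$ as $K,M\to\infty$.

*The value of $\mathcal{PI}_1$.* Fix a plan $Y$, and let $\alpha$ be the largest mass of a window containing no facility of $Y$. The empty window ensures that $\alpha$ exists. Some scenario then has service cost at least $1/(1-\alpha)$.

Every window of mass greater than $\alpha$ contains a facility of $Y$. The number of facilities of $Y$ in segment $k$ is thus at least
$$3[\delta_k>\alpha]+[\tfrac43\delta_k>\alpha]+2[\tfrac32\delta_k>\alpha]+6[2\delta_k>\alpha],$$
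where brackets denote indicators. The fraction of segments with $\delta_k>x$ is at least $F(x)=\min\{1,(4-10x)^+\}$. Hence
$$g(Y)\ge\varphi(\alpha):=\tfrac29\big(3F(\alpha)+F(\tfrac34\alpha)+2F(\tfrac23\alpha)+6F(\tfrac12\alpha)\big).$$

We check that $f(\alpha)=\varphi(\alpha)+1/(1-\alpha)$ is at least $11/3$ on $[0,1)$. For $\alpha\le3/10$, this follows from $\varphi=8/3$. On the next four intervals, $\varphi$ is linear:

| Interval | $[\frac3{10},\frac25]$ | $[\frac25,\frac9{20}]$ | $[\frac9{20},\frac8{15}]$ | $[\frac8{15},\frac35]$ |
|---|---|---|---|---|
| Slope of $\varphi$ | $-\frac{20}3$ | $-\frac53$ | $-\frac{125}{27}$ | $-\frac{80}{27}$ |

The derivative of $1/(1-\alpha)$ is increasing. It equals $25/9$ at $2/5$, and $225/49<125/27$ at $8/15$. So $f$ decreases, increases, decreases and increases on these intervals. Its two local minima are
$$f(\tfrac25)=2+\tfrac53=\tfrac{11}3,\qquad f(\tfrac8{15})=\tfrac{124}{81}+\tfrac{15}7=\tfrac{2083}{567}>\tfrac{11}3 .$$
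For $\alpha\ge3/5$, we have $\varphi(\alpha)\ge\frac{20}3(1-\alpha)-\frac43$, so $f(\alpha)\ge2\sqrt{20/3}-\frac43>\frac{11}3$.

Thus $opt(\mathcal{PI}_1)\ge11/3$, and $\rho_1\ge(11/3)/(29/15)=55/29$. □

**Corollary 2** *Unless P = NP, neither $\mathcal{PI}_1$ nor $\mathcal P_1$ has a polynomial bound with ratio below $55/29$ on single-item instances.*

*Proof* Apply the reduction of Theorem 2 to an instance from Theorem 4. In $I'$, every period $j$ that can have demand satisfies $g_j=0$ and $w_{jj}\le w_{ij}$ for all $i<j$. Once these free periods are added to a plan, each demand is optimally served by a fixed setup at or after its period. This service is non-anticipative, so $opt(\mathcal P_1)=opt(\mathcal{PI}_1)$ on $I'$. □

### 4.2 Adjustable setup

With one item and stationary costs, a make-to-order instance is essentially a TCP acknowledgment problem, whose optimal deterministic competitive ratio is 2 (Dooly et al, 2001). Knowing a convex uncertainty set allows a smaller ratio against $\mathcal{PI}$. We space the setups by a renewal process, as Nonner and Souza (2009) and Bienkowski et al (2015) do for offline joint replenishment. We then remove the randomness online.

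**Theorem 5** *Every make-to-order instance, with any number of items, satisfies*
$$opt(\mathcal P_1)\le2\,opt(\mathcal{PI})\qquad\text{and}\qquad opt(\mathcal P)\le\tfrac32\,opt(\mathcal{PI}).$$

*Proof* Take an optimal mixed plan, and let $T_i=\sum_{l\le i}\Pr(l\in Y)$. For $0<x\le T_n$, let $\pi(x)$ be the first period $i$ with $T_i\ge x$. Put $\pi(x)=n$ for $x>T_n$. For $x\le0$, put $\pi(x)=0$, which stands for no setup and has $g_0=0$. Then $\int g_{\pi(x)}\,dx=G$.

For a demand $j$ of period $t$, let $s_j=T_{t-1}$. For $x>s_j$ we have $\pi(x)\ge t$, and $q_j(x)=w_{\pi(x)j}$ is non-negative and non-decreasing. The mixed plan has a setup in $\{t,\dots,i\}$ with probability at most $\min\{1,T_i-s_j\}$. Its first setup at or after $t$ is therefore stochastically no earlier than $\pi(s_j+U)$, with $U$ uniform on $(0,1]$. Consequently,
$$\int_0^1q_j(s_j+u)\,du\le a_j.\tag{5}$$

*Non-adjustable setups.* Open the periods $\pi((U+k)/2)$ for $k=0,1,\dots$. The expected setup cost is at most $2G$. For every $U$, demand $j$ has unit cost at most $q_j(s_j+\frac12)\le2a_j$, by (5). Some plan thus has worst-case cost at most $2(G+B)$.

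*Adjustable setups.* Let $Z,Z_1,Z_2,\dots$ be independent and uniform on $[\frac13,1]$, and define
$$\Phi(x)=\mathbb E\sum_{k\ge1}g_{\pi(x+Z_1+\dots+Z_k)} .$$
Then $\Phi(x)=\mathbb E[g_{\pi(x+Z)}+\Phi(x+Z)]$. By the renewal theorem (Blackwell, 1948), the expected number of partial sums in an interval of length $\ell$ tends to $\ell/\mathbb EZ=3\ell/2$ as the interval moves to infinity. Hence $\Phi(x)\to\frac32G$ as $x\to-\infty$.

Given $x$ and the demand $d$, call $x'\in[x+\frac13,x+1]$ *good* if
$$g_{\pi(x')}+\Phi(x')+\sum_{j:\ x\le s_j<x'}d_j\big(q_j(x')-\tfrac32a_j\big)\le\Phi(x).\tag{6}$$
We claim that a good point exists. Let $x'=x+Z$, and consider $j$ with $x\le s_j<x+1$. Conditionally on $x'>s_j$, the difference $x'-s_j$ is uniform on an interval whose endpoints are at most $\frac13$ and $1$, respectively. By monotonicity and (5),
$$\mathbb E[q_j(x')\mid x'>s_j]\le\frac32\int_{1/3}^1q_j(s_j+u)\,du\le\frac32a_j .$$
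The left side of (6) thus has expectation at most $\Phi(x)$, which proves the claim.

Whether $x'$ is good depends only on the demands up to period $\pi(x')$. The following rule is therefore a policy. Start from some $x_0<0$. From the current point $x$, wait until the first period $i$ that equals $\pi(x')$ for a good $x'$. Set up in $i$, and move to such an $x'$, selected using only the demands seen so far. Several moves may occur in the same period. Stop once $x>T_{n-1}$, which happens after finitely many moves.

Each demand $j$ occurs in exactly one of the inequalities (6) used along the way, and its unit cost is at most the corresponding $q_j(x')$. Summing these inequalities bounds the total cost by $\Phi(x_0)+\frac32a\cdot d$. Letting $x_0\to-\infty$ gives $opt(\mathcal P)\le\frac32(G+B)$. □

In the remaining examples, the holding costs are any values large enough for the instance to be make-to-order.

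**Theorem 6** *Consider the single-item instance with $n+1$ periods, $c=0$, $p=1$, $g_1=\dots=g_n=1$, $g_{n+1}=0$ and $d=\xi\in\Xi_1^+$. Then*
$$opt(\mathcal{PI})\le\sqrt{2n},\qquad opt(\mathcal P)\ge(2-o(1))\sqrt n .$$
*In particular, the ratio in the second row of Table 1 is at least $\sqrt2$.*

*Proof* Set up every $\lceil\sqrt{2n}\rceil$ periods, with a uniformly random phase. Then $G,B\le\sqrt{n/2}$, and Lemma 1 gives the first inequality.

For the second, fix a policy and $\varepsilon\in(0,1)$. We construct the demand period by period. At the start of period $i$, let $m=n+1-i$, and let $z\ge0$ be such that the demand already served is $1-z^2$. We use the potential $2z\sqrt m$.

As long as $m>\varepsilon n$ and $z>\varepsilon$, release just enough demand to bring the backlog to
$$b=2z(\sqrt m-\sqrt{m-1}).$$
The released amount is non-negative, because $b$ increases between setups. For large $n$, we have $b\le2/\sqrt{\varepsilon n}\le\varepsilon^3\le\varepsilon z^2$. The total demand therefore stays at most 1.

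If the policy does not set up, it pays $b$, which is exactly the decrease of the potential. If it sets up, it pays 1, and $z$ becomes $z'=\sqrt{z^2-b}\ge(1-\varepsilon)z$. The potential then decreases by
$$b+\frac{2b\sqrt{m-1}}{z+z'}\le\varepsilon+\frac{2z}{z+z'}\le1+2\varepsilon .$$

When the construction stops, set all later demands to zero. The potential has fallen from $2\sqrt n$ to at most $2\sqrt{\varepsilon n}$. The policy has thus paid at least $2\sqrt n\,(1-\sqrt\varepsilon)/(1+2\varepsilon)$, and $\varepsilon$ is arbitrary. □

### 4.3 Several items

**Theorem 7** *On make-to-order instances with any number of items, $\rho(\mathcal P,\mathcal C)=3/2$ and $\rho(\mathcal P_1,\mathcal C)=2$.*

*Proof* The upper bounds are Theorem 5.

For $\mathcal P$, take the instance of Theorem 6 with $n=4\ell^2$, and make the demand of each period $t$ a separate item. This item has $p_i=0$ for $i<t+\ell$ and $p_i=1$ otherwise. A delay of $x$ periods now costs $(x-\ell)^+\ge x-\ell$ per unit. The total demand is at most 1, so Theorem 6 yields
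$$opt(\mathcal P)\ge(4-o(1))\ell-\ell .$$
Setting up every $3\ell$ periods with a random phase gives $G=4\ell/3$ and $B\le(2\ell)^2/(6\ell)=2\ell/3$. Hence $opt(\mathcal{PI})\le2\ell$, and the ratio tends to $3/2$.

For $\mathcal P_1$, take $m\ge4$ and $m^2+1$ periods. Let $c=0$, and let every setup except the free last one cost $1/m$. Create an item for each interval $W\subseteq\{1,\dots,m^2\}$ with $1\le|W|<m$. Its only non-zero backlogging cost is 1, in the last period of $W$. Its only demand is $\xi_W\,m/(m-|W|)$, in the first period of $W$, where $\xi\ge0$ and $\sum_W\xi_W\le1$.

Setting up every $m$ periods with a random phase gives $G=B=1$, so $opt(\mathcal{PI})\le2$. Now fix a plan, and let $\ell$ be the length of its longest run of periods without a setup. If $\ell=0$ or $\ell\ge m-1$, its worst-case cost is at least $m\ge4$. Otherwise it has at least $m^2/(\ell+1)-1$ paid setups, and its worst-case cost is at least
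$$\frac m{\ell+1}-\frac1m+\frac m{m-\ell}\ \ge\ \frac{4m}{m+1}-\frac1m .$$
The ratio tends to 2 as $m\to\infty$. □

## 5 Concluding remarks

In the four settings of Table 1, no cutting planes, dual decision rules or other polynomial-time methods can improve the worst-case ratio of the linear program of Nace et al (2017), unless P = NP. This is consistent with the small gaps that they observe. Their experiments use deviations of 20%, whereas our examples have zero nominal demand.

We have not determined the two single-item constants exactly. By Theorem 2, any instance with a larger gap would immediately give a stronger hardness result. For $\mathcal P$ and $\mathcal P_1$ with arbitrary single-item costs, our hardness factors $\sqrt2$ and $55/29$ apply, but we prove no matching guarantee. Finally, Corollary 1 does not cover the two-sided budgeted polytope, where non-negativity keeps every deviation below the nominal demand.

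## A Proof of Lemma 2

We use two known facts. In a tree with edge lengths, the incidence matrix of any family of balls against any set of vertices is balanced (Tamir, 1983). For a balanced matrix $A$, the polyhedron $\{(y,z)\ge0:Ay+z\ge\mathbf 1\}$ has 0/1 vertices (Fulkerson et al, 1974).

Put $x_j=\frac12\sum_{l<j}(h_l+p_l)$ and $e_j=\frac12\sum_{l<j}(h_l-p_l)$. Then
$$w_{ij}=(c_i-e_i)+|x_i-x_j|+e_j .$$
Place nodes at the positions $x_j$ on a path. Attach to node $i$ a leaf at distance $c_i-e_i+\kappa$, where $\kappa$ makes all these lengths positive. Each set $\{i:w_{ij}\le R\}$ is then the set of leaves in a ball around node $j$.

For each $j$, let $R_{j1}<\dots<R_{jk_j}$ be the distinct values of $w_{ij}$, and let $N_{jl}=\{i:w_{ij}\le R_{jl}\}$. Consider the problem of minimizing
$$g\cdot y+\sum_j\Big(\psi_j(R_{j1})+\sum_{l<k_j}\big(\psi_j(R_{j,l+1})-\psi_j(R_{jl})\big)z_{jl}\Big)$$
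subject to
$$\sum_{i\in N_{jl}}y_i+z_{jl}\ge1,\qquad z_{jk_j}=0,\qquad y,z\ge0 .$$
By the two facts, its feasible set is a face of a polyhedron with 0/1 vertices. An optimal vertex, which can be found in polynomial time, therefore gives a plan minimizing $g(Y)+\sum_j\psi_j(\omega_j(Y))$.

Any solution of (3) gives a solution of this problem with the same cost, by setting $z_{jl}=\sum_{i\notin N_{jl}}v_{ij}$. Conversely, every plan gives a solution of (3) with the same cost. The optimal values are thus equal. □
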